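# Multi-Observation Elicitation of Multiple-Choice Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss function that sees $m$ i.i.d. observations can elicit multiple-choice questions that no ordinary loss can. We determine which questions become elicitable for some finite $m$. When the answers divide the simplex into convex cells, finitely many observations suffice exactly when the cells meet face to face, whereas one observation requires a power diagram. If the cells are cut out by a fixed number of hyperplanes with integer coefficients of size at most $B$, then $O(\log B)$ observations are enough, and this is tight already for four outcomes and eight answers. For arbitrary cells we give a necessary and sufficient geometric criterion, and deduce that the least number of observations, finite or not, is computable. This extends the decidability of polynomial separation from two semialgebraic sets to any number of them.

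## 1. Introduction

Many prediction tasks have finitely many possible answers: which label is likeliest, whether a risk is low or high, which candidate a population prefers. In property elicitation such a question is called a *finite property*, and one seeks a loss whose expectation is minimized exactly by the correct answers. For losses that see one observation, the distributions sharing an answer must form a convex cell. Convexity is not enough, however, as the cells must fit together into a power diagram (Lambert and Shoham, 2009).

Casalaina-Martin, Frongillo, Morgan and Waggoner (2017) allow the loss to see $m$ independent observations. For each fixed $m$, they describe the elicitable finite properties as sections of Voronoi diagrams in the $m$-product space. These classes grow with $m$, which suggests a question that to our knowledge has not been asked. What is their union? That is, given a multiple-choice question, can we tell whether *any* finite number of observations will elicit it? Testing $m=1,2,\dots$ in turn never yields a negative answer. Polynomial approximation does not settle the matter either, because the loss must be right arbitrarily close to the cell boundaries.

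In Section 3 we answer the question for convex cells. Of the power diagram condition, all that survives is that any two cells meet in a common face. In particular, every triangulation of the simplex is elicitable. For a fixed number of hyperplanes, our loss uses a number of observations linear in the bit length of their coefficients. In Section 4 we prove a matching lower bound, for a question about the equilibrium of a three-player game. The number of observations therefore cannot be bounded in terms of the numbers of outcomes and answers.

Finally, in Section 5 we drop all assumptions on the cells. Here there are obstructions that no pair of answers reveals. We give a complete criterion, by a recursion on dimension, and obtain an algorithm that decides whether a given question has finite observation complexity.

### 1.1 Related work

Borgwardt and Frongillo (2017) study how to recognize power diagrams, which is the case $m=1$ of our decision problem. Multiple observations have also been used to elicit beliefs about parameters (Azrieli et al., 2025) and to make surrogate losses consistent (Cheng and Duchi, 2025). Bourne et al. (2026) fit minimization diagrams of polynomials to pixel data. Lai and Lim (2025) write a given spline as a maximum of minima of polynomials. Our problem differs in that the cells are prescribed exactly and we must use a single minimum, with one polynomial per cell.

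The closest earlier work concerns separating two semialgebraic sets by the sign of a polynomial (Bröcker, 1988). Acquistapace, Andradas and Broglia (1999) prove this decidable, using spaces of orderings. The case of two answers in Section 5 is essentially theirs. We follow their plan of treating generic and exact separation in turn, and we borrow their notions of walls and shadows. Our proof for many answers uses a direct patching construction in place of spaces of orderings.

Our quantitative bounds draw on the study of threshold degree. Minsky and Papert (1969) showed that the conjunction of two majorities requires unbounded degree. Beigel, Reingold and Spielman (1995) gave a logarithmic upper bound using the rational functions of Newman (1964), which we also use, and Sherstov (2013) gave a matching lower bound. That obstruction involves two classes, one of them nonconvex. Ours involves three convex classes, any two of which are linearly separable.

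## 2. Preliminaries

Let $\mathcal Y$ be a finite set of outcomes and $\Delta$ the simplex of distributions on it. Interiors of subsets of $\Delta$ are taken in its affine hull.

**Definition 1 (Finite property, elicits).** A *finite property* $\Gamma$ assigns to each $p\in\Delta$ a nonempty subset of a finite set $\mathcal R$ of answers. Its *level sets* are $\Gamma_i=\{p: i\in\Gamma(p)\}$. A loss $\ell:\mathcal R\times\mathcal Y^m\to\mathbb R$ *elicits* $\Gamma$ if
$$\Gamma(p)=\operatorname*{argmin}_{i\in\mathcal R}\ \mathbb E_{(y_1,\dots,y_m)\sim p^m}\,\ell(i,y_1,\dots,y_m)\quad\text{for all }p\in\Delta .$$
The *observation complexity* $\operatorname{obs}(\Gamma)$ is the least $m\ge1$ for which such a loss exists, or $\infty$ if there is none.

This is direct elicitation, as in Section 3.1 of Casalaina-Martin et al. (2017): the predictor reports an answer and nothing else.

**Fact 1.** *We have $\operatorname{obs}(\Gamma)\le m$ if and only if there are polynomials $f_i$ of degree at most $m$ such that, for all $i,j$,*
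$$f_i\le f_j\ \text{ on }\Gamma_i,\qquad f_i<f_j\ \text{ on }\Gamma_i\setminus\Gamma_j. \tag{1}$$

*Proof.* Expected losses are exactly the homogeneous polynomials of degree $m$. On $\Delta$, these represent all polynomials of degree at most $m$, since $\sum_y p_y=1$. As the level sets cover $\Delta$, condition (1) says that $\Gamma(p)=\operatorname{argmin}_i f_i(p)$. ∎

The *Zariski closure* of a set is the smallest real algebraic set containing it. For a convex set it is the affine hull.

**Definition 2 (Tie condition).** Let $T_{ij}$ be the Zariski closure of $\Gamma_i\cap\Gamma_j$. We say $\Gamma$ satisfies the *tie condition* if $\Gamma_i\cap T_{ij}\subseteq\Gamma_j$ for all $i,j$.

**Lemma 3.** *If $\operatorname{obs}(\Gamma)<\infty$, then the level sets are closed and semialgebraic, and the tie condition holds.*

*Proof.* We have $\Gamma_i=\{p\in\Delta:f_i(p)\le f_j(p)\ \forall j\}$. The polynomial $f_i-f_j$ vanishes on $\Gamma_i\cap\Gamma_j$, and hence on $T_{ij}$. ∎

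### 2.1 Illustrative example

Take three outcomes and ask: "Does outcome 1 have probability at least one half, and if not, which of the other two is likelier?" The closed cells are $\Gamma_1=\{p_1\ge\frac12\}$, $\Gamma_2=\{p_1\le\frac12,\ p_2\ge p_3\}$ and $\Gamma_3=\{p_1\le\frac12,\ p_3\ge p_2\}$. All are convex. But $\Gamma_1\cap\Gamma_2$ is only half of an edge of $\Gamma_1$, so the tie condition fails and no number of observations suffices.

Now take instead a nonregular triangulation of the same simplex (see De Loera et al., 2010), and ask which triangle contains $p$. This is not a power diagram, so one observation again fails. We will see that finitely many observations succeed.

## 3. Convex Level Sets

Polyhedra meet *face to face* if the intersection of any two is a face, possibly empty, of both.

**Theorem 4.** *Suppose the level sets of $\Gamma$ are convex, with nonempty and pairwise disjoint interiors. Then $\operatorname{obs}(\Gamma)<\infty$ if and only if they are polytopes meeting face to face.*

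*In that case, if the cones over the level sets are described using $s$ linear forms in total, with integer coefficients of absolute value at most $B\ge2$, then $\operatorname{obs}(\Gamma)=O_s(\log B)$.*

The loss comes from the following statement, proved in Appendix A.

**Proposition 5.** *Let $h_1,\dots,h_s$ be linear forms on $\mathbb R^n$. Let $C_i$ be finitely many cones meeting face to face, each defined by some of the inequalities $h_k\ge0$, $h_k\le0$. Then there are polynomials with $f_i\le f_j$ on $C_i$ and $f_i<f_j$ on $C_i\setminus C_j$, for all $i,j$. If the forms have integer coefficients bounded by $B\ge2$, the degrees can be taken to be $O_s(\log B)$.*

The idea is that the problem is smaller near any nonzero point, since only the hyperplanes through that point matter. We solve these local problems by induction and add the solutions with weights. A solution used outside its own region may compare two cones incorrectly, so the weights are chosen to make this error vanish to high order where those cones meet.

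*Proof of Theorem 4.* Sufficiency and the bound follow from Fact 1 and Proposition 5, applied to the cones over the level sets.

Conversely, suppose $\operatorname{obs}(\Gamma)<\infty$, so that Lemma 3 applies. Fix $i$. For each $j\ne i$, choose a closed halfspace that contains $\Gamma_i$ and whose interior misses $\Gamma_j$. These halfspaces cut out of $\Delta$ a polytope containing $\Gamma_i$. Its interior meets no other level set, so it lies in $\Gamma_i$. As $\Gamma_i$ is closed, it equals this polytope.

For $p\in\Gamma_i$, let $F_i(p)$ be the smallest face of $\Gamma_i$ containing $p$. We claim that $F_i(p)=F_j(p)$ whenever $p\in\Gamma_i\cap\Gamma_j$. If $\Gamma_i\cap\Gamma_j$ has codimension one, then $T_{ij}$ is a hyperplane separating the two cells. By the tie condition it cuts the same facet from both, and the claim follows.

In general, take a ball around $p$ that meets only cells containing $p$. Within it, join the interiors of $\Gamma_i$ and $\Gamma_j$ by a segment avoiding all pairwise intersections of codimension at least two. The segment gives a chain of cells containing $p$ in which consecutive cells meet in codimension one. This proves the claim.

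Finally, for $p$ in the relative interior of $\Gamma_i\cap\Gamma_j$ we have $\Gamma_i\cap\Gamma_j\subseteq F_i(p)=F_j(p)\subseteq\Gamma_i\cap\Gamma_j$. ∎

## 4. Lower Bounds via Dominant Monomials

In this section indices are taken modulo 3. The three regions $\{x_k>0>x_{k+1}\}$ of $\mathbb R^3$ are convex and disjoint. Nevertheless, polynomials of low degree cannot select among them across many scales.

**Lemma 6.** *Let $B>1$, and let $f_1,f_2,f_3$ be polynomials on $\mathbb R^3$ of degree at most $m$. Suppose that $f_k(x)<f_j(x)$ for $j\neq k$ whenever $x_k>0>x_{k+1}$ and all coordinates satisfy $1/B<|x_l|\le1$. Then $m\ge\frac1{90}\ln B-\frac13$.*

*Proof.* Let $G=\lceil\frac15\ln B\rceil$, and suppose for contradiction that $G>18m+6$. Consider the grid of points $t=(e^{-5u_1},e^{-5u_2},e^{-5u_3})$ with $u\in\{0,\dots,G-1\}^3$. For a nonzero polynomial $\sum_a c_ax^a$, call the lexicographically first maximizer of $|c_a|t^a$ its *dominant exponent* at $t$. We apply this to the nonzero polynomials $d_k=f_{k+1}-f_k$.

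Along a grid line in direction $l$, the entry $a_l$ of the dominant exponent is monotone. It also determines $a$, since terms with equal $a_l$ have constant ratios on the line. So the dominant exponent changes at most $m$ times per line. Thus at most $18mG^2$ grid points have a neighbor at which some $d_k$ has a different dominant exponent. At most $6G^2$ lie on the boundary of the grid. Fix a grid point $t$ of neither kind.

Let $a$ be dominant for $d_k=\sum_b c_bx^b$ at $t$. It is also dominant at all six neighbors, so
$$|c_b|t^b\le e^{-5\|b-a\|_\infty}|c_a|t^a\quad\text{for all } b. \tag{2}$$
At most $24r^2+2\le26^r$ exponents lie at distance $r\geq1$ from $a$, and $\sum_{r\ge1}(26e^{-5})^r<1$. Hence for every $\sigma\in\{\pm1\}^3$, the sign of $d_k(\sigma_1t_1,\sigma_2t_2,\sigma_3t_3)$ is that of $c_a\sigma^a$.

This sign is positive when $(\sigma_k,\sigma_{k+1})=(1,-1)$, whatever $\sigma_{k+2}$ is. It is negative when $(\sigma_{k+1},\sigma_{k+2})=(1,-1)$, whatever $\sigma_k$ is. So $a_k$ and $a_{k+2}$ are even, and $a_{k+1}$ is odd. In particular, $d_1,d_2,d_3$ have three different dominant exponents.

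Take the largest of the three dominant terms at $t$. By (2), the terms with the same exponent in the other two polynomials are each at most $e^{-5}$ times as large. They cannot cancel it, which contradicts $d_1+d_2+d_3=0$. ∎

### 4.1 Equilibria of a three-player game

Let $\mathcal Y=\{0,1,2,3\}$, and use the affine coordinates $x_k=p_k-p_0$ for $k=1,2,3$. In these coordinates $\Delta$ contains $[-\frac15,\frac15]^3$. Fix an integer $B\ge2$. Three players sit in a ring. Player $k$ has a need $x_k$, receives $B$ times the next player's effort, and supplies any shortfall. An equilibrium is therefore a solution of
$$z_k=\max(0,\ x_k-Bz_{k+1}),\qquad k=1,2,3 .$$
We ask which players exert effort.

To make this precise, put $w_k=x_k-Bz_{k+1}$, so that $z_k=w_k^+$ and $x=\Phi(w)$, where $\Phi(w)_k=w_k+Bw_{k+1}^+$. Given $x$, eliminating $w_2$ and $w_3$ leaves
$$w_1=x_1-B\big(x_2-B(x_3-Bw_1^+)^+\big)^+ .$$
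The right side is continuous and nonincreasing in $w_1$, so there is exactly one solution. Thus $\Phi$ is a bijection. (This is an instance of the partition theorem of Samelson, Thrall and Wesler, 1958.) Define $\Gamma^B$ by accepting the answer $S\subseteq\{1,2,3\}$ when $w_k\ge0$ for $k\in S$ and $w_k\le0$ for $k\notin S$.

**Theorem 7.** *The property $\Gamma^B$ has four outcomes and eight convex level sets, and $\operatorname{obs}(\Gamma^B)=\Theta(\log B)$.*

*Proof.* The bijection $\Phi$ is linear on each closed orthant. The images of the orthants are therefore full-dimensional cones meeting face to face, and their intersections with $\Delta$ meet face to face as well. By Cramer's rule they are described by at most $24+4$ linear forms in $p$, with integer coefficients bounded by $3B^2$. Theorem 4 gives the upper bound.

The answer $\{k\}$ is the only correct one when $x_k>0>x_{k+1}$ and $x_{k+2}<Bx_k$. The last inequality is automatic when all $|x_l|$ lie in $(\frac1{5B},\frac15]$. Lemma 6, applied after rescaling to the three singleton answers, gives the lower bound. ∎

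### 4.2 Condorcet winners

Let the outcomes be the six rankings of three candidates. A *Condorcet winner* is preferred to each rival with probability greater than $\frac12$. It is classical that awarding points from individual ballots can miss this winner. Scoring $m$ ballots jointly does not repair this, even if nothing is required when there is no winner.

**Corollary 8.** *For no $m$ is there an $m$-observation loss on the three candidates whose expectation is uniquely minimized by the Condorcet winner whenever one exists.*

*Proof.* Let $x_k$ be the margin of $k$ over $k-1$, so that $k$ wins exactly when $x_k>0>x_{k+1}$. The margin vectors of the six rankings sum to zero and span $\mathbb R^3$. Hence an affine family of distributions near the uniform one realizes every $x$ in a small cube around $0$. After rescaling, Lemma 6 applies for every $B$. ∎

## 5. General Level Sets via Algebraic Geometry

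Without convexity the tie condition is not sufficient, even when every pair of answers can be separated.

**Example 9.** In the coordinates of Section 4.1, take five answers: one for each region $\{x_k>0>x_{k+1}\}$, and one for each of the two remaining open octants. Accept all five when $x_1x_2x_3=0$. The tie condition holds. Any two level sets are separated by a polynomial $\pm x_l(x_1x_2x_3)^2$ that vanishes in $\Delta$ exactly on their intersection. Yet $\operatorname{obs}(\Gamma)=\infty$ by Lemma 6.

### 5.1 Comparison problems

A *variety* is an irreducible real algebraic set. A statement holds *generically* on a subset of a variety $V$ if it holds there outside some proper algebraic subset of $V$.

**Definition 10 (Comparison problem, splits).** A *comparison problem* on a variety $V$ is a family $A=(A_{ij})$ of semialgebraic subsets of $V$, indexed by ordered pairs of distinct labels from a finite set. It is *solvable* if there are polynomials $f_i$ with $f_i<f_j$ generically on $A_{ij}$ for all $i\ne j$.

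It *splits* a set $S$ of labels if there are a partition of $S$ into at least two blocks and polynomials $g_i$, equal within each block, with $g_i<g_j$ generically on $A_{ij}$ whenever $i,j$ lie in different blocks.

Rational functions may be used in place of polynomials, as we can multiply by the square of a common denominator. Solvability is therefore a birational invariant. For a given partition, splitting is itself the solvability of a comparison problem, whose labels are the blocks.

A property with semialgebraic level sets has a finite list of *test varieties*, built as follows. Start with the affine hull of $\Delta$. For each listed $V$, form $U_V$ by removing from $V$ its singular points and the Zariski closures of the boundaries in $V$ of the sets $\Gamma_i\cap V$. Add the irreducible components of $V\setminus U_V$ to the list. Dimensions decrease, so the process stops. We prove the following in Appendix B.

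**Theorem 11.** *A finite property $\Gamma$ has $\operatorname{obs}(\Gamma)<\infty$ if and only if its level sets are closed and semialgebraic, the tie condition holds, and on each test variety $V$ the comparison problem $A_{ij}=V\cap(\Gamma_i\setminus\Gamma_j)$ is solvable.*

### 5.2 Walls and shadows

It remains to characterize solvability. Given a problem on $V$, choose polynomials $h_1,\dots,h_s$, nonzero on $V$, whose signs determine the sets $A_{ij}$. By resolution of singularities (Hironaka, 1964; Bierstone and Milman, 1997), $V$ is birational to a compact nonsingular variety $X$ on which the following hold, after each $h_k$ is multiplied by the square of a nonzero rational function.

- Each $h_k$ is a polynomial, and $E=\{h_1\cdots h_s=0\}$ is a union of nonsingular irreducible hypersurfaces $W_1,\dots,W_e$, called *walls*.
- At each point, the walls through it have equations forming part of a regular system of parameters, and each $h_k$ is a unit times a monomial in these equations.

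(Take a smooth projective model on which the $h_k$ are morphisms to $\mathbb P^1$ whose zeros and poles have simple normal crossings. Embed its real points in Euclidean space, replace $h_k$ by $h_k/(1+h_k^2)^2$, and clear the nowhere vanishing denominators by squares.)

We transfer the problem to $X$ by writing each $A_{ij}$ as a union of strict sign conditions on $h_1,\dots,h_s$, and call the result a *normal form*.

A *stratum* is an irreducible component $Z$ of $W_I=\bigcap_{w\in I}W_w$, for a nonempty $I\subseteq\{1,\dots,e\}$. It is nonsingular of codimension $|I|$. Let $Z^\circ$ be the set of its points that lie on no other wall.

**Definition 12 (Shadow).** For a stratum $Z$ and $\alpha\in\{0,1\}^s$, write $h^\alpha=\prod_kh_k^{\alpha_k}$. The *shadow* $A^{Z,\alpha}$ is the comparison problem on $Z$ given by
$$A^{Z,\alpha}_{ij}=Z^\circ\cap\operatorname{cl}\Big(\big(A_{ij}\cap\{h^\alpha>0\}\big)\cup\big(A_{ji}\cap\{h^\alpha<0\}\big)\Big),$$
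where $\operatorname{cl}$ is Euclidean closure.

In words, a shadow collects the comparisons required next to $Z$, reversing them on the sides where $h^\alpha$ is negative. We prove the following in Appendix C.

**Theorem 13.** *A comparison problem in normal form is solvable if and only if*

*(a) no point lies in a cycle $A_{i_1i_2}\cap A_{i_2i_3}\cap\dots\cap A_{i_ki_1}$, and*

*(b) for every stratum $Z$ and every set $S$ of at least two labels, some shadow $A^{Z,\alpha}$ splits $S$.*

No compatibility is required between the choices made for different strata. In Example 9, condition (b) fails at the origin for $S=\{1,2,3\}$. Placing $k$ and $k+1$ in different blocks forces $h^\alpha$ to change sign with $x_{k+1}$ alone, and every nontrivial partition separates at least two such pairs.

**Corollary 14.** *There is an algorithm that takes semialgebraic level sets described with integer coefficients and outputs $\operatorname{obs}(\Gamma)\in\{1,2,\dots,\infty\}$.*

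*Proof.* All the objects above are defined over the real algebraic numbers and can be computed. Closures and inclusions are handled by quantifier elimination, Zariski closures and components by elimination and real radicals (Neuhaus, 1998), and normal forms by constructive resolution (Bierstone and Milman, 1997).

Theorem 13 reduces solvability to condition (a) and finitely many solvability questions in smaller dimension. In dimension zero there are no strata. So solvability is decidable, and Theorem 11 decides whether $\operatorname{obs}(\Gamma)<\infty$. If it is finite, test (1) for $m=1,2,\dots$ by quantifier elimination. ∎

## 6. Conclusion and Future Work

The remaining questions are mostly quantitative. Theorem 4 is tight in $B$, but we have not optimized its dependence on the number of hyperplanes. We do not know whether, for three outcomes, the observation complexity of a triangulation is bounded in terms of its number of triangles. The algorithm of Corollary 14 is far from efficient, and the complexity of the problem is open even when the level sets are unions of polytopes.

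## References

F. Acquistapace, C. Andradas and F. Broglia. Separation of semialgebraic sets. *J. Amer. Math. Soc.* 12:703–728, 1999.

Y. Azrieli, C. Chambers, P. J. Healy and N. S. Lambert. Elicitability. arXiv:2510.00879, 2025.

R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *J. Comput. System Sci.* 50, 1995.

E. Bierstone and P. Milman. Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant. *Invent. Math.* 128, 1997.

J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

S. Borgwardt and R. Frongillo. Power diagram detection with applications to information elicitation. arXiv:1711.06207, 2017.

D. Bourne, M. Buze, T. Gallouët and Q. Mérigot. Polynomial diagrams for microstructure modelling. arXiv:2605.20816, 2026.

L. Bröcker. On the separation of basic semialgebraic sets by polynomials. *Manuscripta Math.* 60:497–508, 1988.

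S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.

C. Cheng and J. Duchi. Some robustness properties of label cleaning. arXiv:2509.11379, 2025.

J. De Loera, J. Rambau and F. Santos. *Triangulations.* Springer, 2010.

H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 1964.

Z. Lai and L.-H. Lim. Pierce–Birkhoff conjecture is true for splines. arXiv:2507.07976, 2025.

N. Lambert and Y. Shoham. Eliciting truthful answers to multiple-choice questions. *EC*, 2009.

M. Minsky and S. Papert. *Perceptrons.* MIT Press, 1969.

R. Neuhaus. Computation of real radicals of polynomial ideals II. *J. Pure Appl. Algebra* 124, 1998.

D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

H. Samelson, R. Thrall and O. Wesler. A partition theorem for Euclidean $n$-space. *Proc. Amer. Math. Soc.* 9, 1958.

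A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.* 42, 2013.

## Appendix A. Face-to-Face Cones: Proof of Proposition 5

Call $\kappa\ge s+2$ *admissible* if for every $I\subseteq[s]$ and every $x$ there is a $y$ with
$$h_k(y)=0\ \ (k\in I),\qquad |h_k(x)-h_k(y)|\le\tfrac\kappa2\max_{l\in I}|h_l(x)|\ \ (k\in[s]). \tag{3}$$
Here and below, an empty maximum is zero. Every large $\kappa$ is admissible, and deleting forms preserves admissibility.

For integer forms, $\kappa=4s\cdot s!\,B^s$ is admissible. Indeed, choose a basis among the forms indexed by $I$, and an invertible maximal minor of its matrix. By Cramer's rule there is a $z$, supported on the columns of this minor, with $h_l(z)=h_l(x)$ for $l\in I$ and entries at most $s!\,B^{s-1}\max_{l\in I}|h_l(x)|$ in absolute value. Take $y=x-z$.

Let $J_{ij}$ be the set of $k$ such that $h_k$ occurs in the description of $C_i$ and vanishes on $C_i\cap C_j$. Since $C_i\cap C_j$ is a face of both cones, its span is
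$$L_{ij}=\{x:h_k(x)=0\ \forall k\in J_{ij}\},\qquad\text{and}\qquad C_i\cap L_{ij}=C_j\cap L_{ij}=C_i\cap C_j. \tag{4}$$
Put $r_{ij}(x)=\max_{k\in J_{ij}}|h_k(x)|$ and $\|x\|^2=\sum_kh_k(x)^2$. By (4), $r_{ij}>0$ on $C_i\setminus C_j$. Proposition 5 therefore follows by homogeneity from the next lemma.

**Lemma A.1.** *For admissible $\kappa$, there are a positive integer $K=O_s(\log\kappa)$ and polynomials $f_i$ in $h_1,\dots,h_s$, homogeneous of a common odd degree at most $K$, such that for $\|x\|\le1$,*
$$|f_i(x)|\le1,\qquad\text{and}\qquad f_j(x)-f_i(x)\ge(r_{ij}(x)/\kappa)^K\ \text{ if }x\in C_i .$$

*Proof.* We induct on $s$, taking $f_i=0$ when $s=0$. A form that occurs in no description can be deleted, so assume every form occurs. Then
$$y,-y\in C_i\ \Longrightarrow\ \|y\|=0. \tag{5}$$
Indeed, $\pm y$ lie in every nonempty face of $C_i$, hence in every $C_j$.

*Step 1: the smaller problems.* Fix $I\subsetneq[s]$, and let $L_I^\circ=\{y: h_k(y)=0\iff k\in I\}$. For $y\in L_I^\circ$, membership in $C_i$ depends only on the sign vector $(\operatorname{sgn}h_k(y))_{k\notin I}$. Let $\Sigma_i$ be the set of sign vectors of points of $L_I^\circ\cap C_i$.

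If $J_{ij}\subseteq I$, then $\Sigma_i=\Sigma_j$ by (4). If $\Sigma_i$ meets $\Sigma_j$, there is a point $y\in L_I^\circ\cap C_i\cap C_j$, and so $J_{ij}\subseteq I$. The sets $\Sigma_i$ are thus pairwise equal or disjoint. Group the labels with the same nonempty $\Sigma_i$ into a *class*.

Let $C_i'\supseteq C_i$ be defined by those inequalities of $C_i$ with index in $I$. For $i,j$ in one class and $y$ as above, the cones $C_i',C_j'$ agree with $C_i,C_j$ near $y$ and are invariant under translation by $\mathbb Ry$. Hence they meet in a common face with span $L_{ij}$, and they define the same set $J_{ij}$.

Apply the inductive hypothesis to each class, using only the forms in $I$, to obtain polynomials $F_i^I$. Put $F_i^I=0$ if $\Sigma_i=\emptyset$. One exponent $K'=O_s(\log\kappa)$ serves for all $I$ and all classes.

*Step 2: separating the classes.* Let $G_i^I$ be the multilinear extension of the odd function
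$$\sigma\mapsto\mathbb 1\{-\sigma\in\Sigma_i\}-\mathbb 1\{\sigma\in\Sigma_i\}$$
on $\{\pm1\}^{[s]\setminus I}$. On the solid cube it is bounded by 1 and is 1-Lipschitz in each coordinate. If $\sigma\in\Sigma_i$, then $G_i^I(\sigma)=-1$ by (5), while $G_j^I(\sigma)\ge0$ for $j$ outside the class of $i$.

Set $\eta=\kappa^{-2^{s+1}}$ and $L=\lceil\log_2(1/\eta)\rceil$. Following Newman, let
$$P(t)=\prod_{l=0}^L(t+2^{-l})^{2s},\qquad b(t)=P(t)+P(-t),\qquad \nu(t)=\frac{P(t)-P(-t)}{b(t)} .$$
Then $b>0$, $\nu$ is odd, and $|\nu|\le1$. For $\eta\le t\le1$, some $2^{-l}$ is within a factor 2 of $t$. This gives $P(-t)/P(t)\le9^{-s}$, and so $|\nu(t)-1|\le\frac1{4s}$. Define
$$u_i^I=G_i^I\big((\nu(h_k))_{k\notin I}\big)+\tfrac18F_i^I,\qquad \varphi_I=\frac{\prod_{k\notin I}h_k^2}{\eta^2+\kappa^2\sum_{k\in I}h_k^2}.$$

*Step 3: four estimates.* Fix $i,j$ and $x\in C_i$ with $\|x\|=1$. Write $r=r_{ij}(x)\le1$ and $D_I=u_j^I(x)-u_i^I(x)$, so that $|D_I|\le3$.

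(i) *If $J_{ij}\subseteq I$, then $D_I\ge0$.* Here $\Sigma_i=\Sigma_j$, so $D_I=\frac18(F_j^I-F_i^I)(x)\ge0$.

(ii) *If $J_{ij}\not\subseteq I$, then $\varphi_I(x)\le r^2/\eta^2$.* One factor of the numerator is at most $r^2$, and the others are at most 1.

(iii) *If $\varphi_I(x)\ge1$, then $D_I\ge\frac18(r/\kappa)^{K'}$.* Every $k\notin I$ has $|h_k(x)|\ge\eta$ and $|h_k(x)|\ge\kappa\max_{l\in I}|h_l(x)|$. So the point $y$ of (3) lies in $L_I^\circ$ and has the same signs $\sigma$ as $x$ outside $I$. Thus $y\in C_i$ and $\sigma\in\Sigma_i$. If $j$ is in the class of $i$, the bound is the inductive hypothesis. Otherwise $D_I\ge1-2s\cdot\frac1{4s}-\frac28=\frac14$.

(iv) *Some $I$ has $\varphi_I(x)\ge\kappa$.* Reorder the forms so that $|h_1(x)|\ge\dots\ge|h_s(x)|$. Put $h_{s+1}=0$ and $\pi_l=\prod_{k\le l}|h_k(x)|$. Let $l\geq1$ be the first index with $|h_{l+1}(x)|\le\pi_l/\kappa^2$. We have $\pi_1\ge1/\kappa$, and $\pi_{k+1}/\kappa^2\ge(\pi_k/\kappa^2)^2$ for $k<l$. Hence $\pi_l/\kappa^2\ge\kappa^{-3\cdot2^{s-1}}\ge\eta$. For $I=\{l+1,\dots,s\}$, the denominator of $\varphi_I(x)$ is at most $s\pi_l^2/\kappa^2$. Therefore $\varphi_I(x)\ge\kappa^2/s\ge\kappa$.

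*Step 4: summing.* Let $M=(2^{s+1}+1)K'+s+5$ and $\tilde f_i=\sum_{I\subsetneq[s]}\varphi_I^Mu_i^I$. By (i) and (iii), a term $\varphi_I^MD_I$ can be negative only if $J_{ij}\not\subseteq I$ and $\varphi_I(x)<1$. In that case $\varphi_I^M\le\varphi_I^{K'/2}\le(r/\eta)^{K'}$ by (ii). Together with (iii) and (iv), this gives
$$\tilde f_j(x)-\tilde f_i(x)\ \ge\ r^{K'}\Big(\tfrac18\kappa^{M-K'}-3\cdot2^s\eta^{-K'}\Big)\ \ge\ r^{K'}.$$

Let $Q=\prod_kb(h_k)\prod_I(\eta^2+\kappa^2\sum_{k\in I}h_k^2)^M$. Each $Q\tilde f_i$ is an odd polynomial in the forms, of degree $O_s(\log\kappa)$. On $[-1,1]$ we have $2^{-sL(L+1)}\le b\le2\cdot4^{s(L+1)}$. It follows that on $\{\|x\|=1\}$, each of $Q$, $1/Q$ and $|\tilde f_i|$ is at most $\kappa^{O_s(\log\kappa)}$. Dividing the $Q\tilde f_i$ by a common constant therefore gives both required inequalities on $\{\|x\|=1\}$, for some $K=O_s(\log\kappa)$ that we may take to exceed the degrees.

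Finally, homogenize to a common odd degree using powers of $\|x\|^2$. This degree is at most $K$, so the inequalities persist for $\|x\|\le1$. ∎

## Appendix B. From Generic to Exact: Proof of Theorem 11

We use two standard facts from Bochnak, Coste and Roy (1998). First, a nonempty open set of nonsingular points of a variety is Zariski dense. Second is *Łojasiewicz's inequality* (their Corollary 2.6.7): if $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $v$ vanishes wherever $u$ does, then $|v|^N\le c|u|$ for some $N$ and $c$.

**Lemma B.1.** *A comparison problem that splits every set of at least two labels is solvable.*

*Proof.* We solve the problem on each set $S$ of labels, by induction on $|S|$. Let $g$ split $S$, and let $f$ solve the problem within each block. Put
$$\mu=1+\sum\Big(\frac{f_i-f_j}{g_i-g_j}\Big)^2,$$
summed over the pairs for which $g_i\ne g_j$ as functions on the variety. For these pairs, the differences of $\mu g+f$ generically have the same signs as those of $g$. Within a block they equal those of $f$. For any remaining pair, $A_{ij}$ is generically empty. ∎

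**Lemma B.2 (Leading terms).** *Let $Z\subsetneq V$ be varieties, with $Z$ containing a nonsingular point of $V$. Let $t_1,\dots,t_c$ be a regular system of parameters of the local ring of $V$ along $Z$. Let $(f_i)_{i\in S}$ be polynomials, not all equal on $V$. Then there are $a\in\mathbb N^c$ and rational functions $g_i$ on $Z$, not all equal, with the following property.*

*For generic $z\in Z$ and each $\sigma\in\{\pm1\}^c$, every neighborhood of $z$ contains a nonempty open set of nonsingular points $x\in V$ at which $\operatorname{sgn}t(x)=\sigma$ and*
$$\operatorname{sgn}(f_j-f_i)(x)=\sigma^a\operatorname{sgn}(g_j-g_i)(z)\quad\text{for all pairs with }g_i\ne g_j .$$

*Proof.* Given a nonzero element of the local ring, divide it by the highest possible power of $t_1$ and reduce modulo $t_1$. Repeat with $t_2,\dots,t_c$ in the successive quotients, which are regular local rings. This yields an exponent in $\mathbb N^c$ and a nonzero rational function on $Z$, the leading coefficient.

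Fix $i_0\in S$, and let $a$ be the lexicographically least exponent among the nonzero differences $f_i-f_{i_0}$. Let $g_i$ be the leading coefficient of $f_i-f_{i_0}$ if its exponent is $a$, and zero otherwise. Then $g_{i_0}=0$ and some $g_i\neq0$. Division and reduction are additive. So when $g_i\neq g_j$, the difference $f_j-f_i$ has exponent $a$ and leading coefficient $g_j-g_i$.

Near a generic $z$, the $t_k$ are part of a coordinate system on $V$ and cut out $Z$. The finitely many identities just used hold there, and the nonzero functions $g_j-g_i$ do not vanish at $z$. Starting from $z$, change $t_c,t_{c-1},\dots,t_1$ in turn, with the signs $\sigma$ and by sufficiently small amounts. The resulting point has the stated signs, and so does a neighborhood of it. ∎

The next lemma removes exceptional sets. Perturbing by a high power of a polynomial in this way is a familiar device in work on separating two sets.

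**Lemma B.3.** *Let $D_{ij}$ be compact semialgebraic subsets, and $T_{ij}$ algebraic subsets, of an algebraic set $X$. Suppose that for every variety $Y\subseteq X$ there are polynomials $g_i$ such that*

- *$g_i=g_j$ identically if $Y\subseteq T_{ij}$, and*
- *$g_i<g_j$ generically on $D_{ij}\cap Y$ otherwise.*

*Then there are polynomials with $f_i\le f_j$ on $D_{ij}$ and $f_i<f_j$ on $D_{ij}\setminus T_{ij}$.*

*Proof.* Call $f$ *weak* if $f_i\le f_j$ on every $D_{ij}$. For example, $f=0$ is weak. Let $\operatorname{Bad}(f)$ be the union of the sets $\{x\in D_{ij}\setminus T_{ij}:f_i(x)=f_j(x)\}$. By Noetherianity, choose a weak $f$ for which the Zariski closure $Z$ of $\operatorname{Bad}(f)$ is minimal.

Suppose $Z\ne\emptyset$. Let $Y$ be an irreducible component of $Z$, and take $g$ as in the hypothesis. Choose a polynomial $w\ge0$, not identically zero on $Y$, that vanishes on the other components of $Z$, on each $T_{ij}$ not containing $Y$, and on the exceptional subset of $Y$ for $g$.

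If $Y\not\subseteq T_{ij}$, then $w$ vanishes at every zero of $f_j-f_i$ in the compact set $D_{ij}\cap\{g_j\le g_i\}$. So $w^N\le c(f_j-f_i)$ on that set, with $N$ and $c$ common to all such pairs. For the other pairs, $g_i=g_j$. Hence for small $\varepsilon>0$, the tuple $f'=f+\varepsilon w^Ng$ satisfies
$$f'_j-f'_i\ge\tfrac12(f_j-f_i)\quad\text{on every }D_{ij}.$$
Thus $f'$ is weak and $\operatorname{Bad}(f')\subseteq Z$.

If $x\in Z\cap(D_{ij}\setminus T_{ij})$ and $w(x)\neq0$, then $x$ is a nonexceptional point of $Y$ and $Y\not\subseteq T_{ij}$. So $g_i(x)<g_j(x)$, and $f'_i(x)<f'_j(x)$. Therefore $\operatorname{Bad}(f')\subseteq Z\cap\{w=0\}$, contradicting minimality. ∎

**Lemma B.4.** *Let $A$ be a solvable problem on $V$. Let $U\subseteq V$ be a nonempty Zariski open set of nonsingular points such that each $A_{ij}\cap U$ is a union of connected components of $U$. Then:*

*(a) the restriction of $A$ to any variety $Y\subseteq V$ meeting $U$ is solvable;*

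*(b) if $V$ is compact, some solution has $f_i<f_j$ at every point of $A_{ij}\cap U$.*

*Proof.* (a) Let $f$ solve $A$, and assume $Y\ne V$. By Lemma B.1 it suffices to split each set $S$ on $Y$. If the $f_i$ with $i\in S$ are all equal on $V$, then $A_{ij}\cap U$ is empty for $i,j\in S$, and any partition works. Otherwise apply Lemma B.2 along $Y$, and partition $S$ by equality of the $g_i$. A generic $z\in A_{ij}\cap Y$ has a neighborhood in $V$ contained in $A_{ij}$. Taking $\sigma=(1,\dots,1)$ gives $g_i(z)<g_j(z)$ whenever $g_i\ne g_j$.

(b) Apply Lemma B.3 with $D_{ij}=\operatorname{cl}(A_{ij}\cap U)$ and $T_{ij}=V\setminus U$. Use part (a) when $Y$ meets $U$, and $g=0$ otherwise. ∎

*Proof of Theorem 11.* Necessity follows from Fact 1 and Lemma 3.

For sufficiency, let $Y$ be any variety in the affine hull of $\Delta$, and let $V$ be a minimal test variety containing it. Then $Y$ meets $U_V$. By Lemma B.4(a), there are polynomials with $g_i<g_j$ generically on $Y\cap(\Gamma_i\setminus\Gamma_j)$.

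Consider the equivalence relation on answers generated by the pairs with $Y\subseteq T_{ij}$. By the tie condition, equivalent answers have $\Gamma_i\cap Y=\Gamma_j\cap Y$. Choose a representative of each class, and write $i'$ for the representative of $i$.

If $Y\subseteq T_{ij}$, then $g_{i'}=g_{j'}$. If not, a generic point of $\Gamma_i\cap Y$ lies outside $T_{ij}$, hence outside $\Gamma_j$. It therefore lies in $\Gamma_{i'}\setminus\Gamma_{j'}$, and $g_{i'}<g_{j'}$ there. So Lemma B.3 applies with $D_{ij}=\Gamma_i$. Since $\Gamma_i\setminus T_{ij}=\Gamma_i\setminus\Gamma_j$, its conclusion is (1). ∎

## Appendix C. Patching Along Strata: Proof of Theorem 13

Let $Z$ be a component of $W_I$. In a small coordinate box around a point of $Z^\circ$, the set $X\setminus E$ consists of $2^{|I|}$ orthants, and every $h_k$ has constant sign on each. The closure of each orthant contains all points of $Z$ in the box. It follows that each $A^{Z,\alpha}_{ij}$ is a union of connected components of $Z^\circ$.

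### C.1 Necessity

Let $f$ be a solution. Condition (a) holds because the sets $A_{ij}$ are open.

For (b), fix $Z$ and $S$. If the $f_i$ with $i\in S$ are all equal on $X$, then the sets $A_{ij}$ with $i,j\in S$ are empty, and so are their shadows. Otherwise apply Lemma B.2, taking for $t$ the equations of the walls containing $Z$, and partition $S$ by equality of the $g_i$. Write $h_k=u_kt^{b_k}$, where $u_k$ is a unit along $Z$. There are two cases.

Suppose first that $a\equiv\sum_k\alpha_kb_k\pmod2$ for some $\alpha\in\{0,1\}^s$, and put $u=\prod_ku_k^{\alpha_k}$. On the orthant $\sigma$ at a generic $z\in Z$, the sign of $h^\alpha$ is $\sigma^a\operatorname{sgn}u(z)$. If $z\in A^{Z,\alpha}_{ij}$, then $h^\alpha(f_j-f_i)>0$ generically on some orthant at $z$. For $g_i\ne g_j$, Lemma B.2 then gives $u(z)(g_j-g_i)(z)>0$. So the functions $ug_i$ show that $A^{Z,\alpha}$ splits $S$.

Otherwise, linear algebra over $\mathbb F_2$ gives a sign vector $\rho$ with $\rho^{b_k}=1$ for all $k$ and $\rho^a=-1$. The orthants $\sigma$ and $\rho\sigma$ at a generic $z$ then belong to the same sets of $A$. But for $g_i\ne g_j$, Lemma B.2 gives open subsets of these two orthants on which $f_j-f_i$ has opposite signs. So no orthant at $z$ lies in $A_{ij}$ or $A_{ji}$. The shadows are thus generically empty between different blocks, and they split $S$.

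### C.2 Sufficiency

Choose polynomials $\tau_w$ with $0\le\tau_w\le\frac12$ on $X$ and zero set $W_w$, and put $\tau=\frac12\prod_w\tau_w$. Below, $F$ always denotes a semialgebraic, relatively closed subset of $X\setminus E$. Each $A_{ij}\cap F$ is again such a set. Since $\tau\le\frac12$, Łojasiewicz's inequality on $\operatorname{cl}F$ shows:
$$\text{a polynomial that is positive on }F\text{ is at least }\tau^N\text{ on }F\text{ for all large }N. \tag{6}$$

Call $F$ *good* if there are polynomials with $f_i<f_j$ at every point of $A_{ij}\cap F$, for all $i\ne j$. We will cover $X\setminus E$ by good sets and combine their solutions with weights.

*Step 1: every compact $F$ is good.* By (a), on each nonempty sign condition we can assign real numbers to the labels that satisfy all the required comparisons. This defines locally constant functions on $X\setminus E$. Approximate them uniformly on $F$ by polynomials.

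*Step 2: each $Z^\circ$ has an open semialgebraic neighborhood $O_Z$ in $X$ such that every $F\subseteq O_Z$ is good.* For each $S$, take $\alpha$ and a partition from (b), and apply Lemma B.4(b) to the resulting problem on blocks. We get polynomials $g_i$, equal within blocks, with $g_i<g_j$ everywhere on $A_{ij}^{Z,\alpha}$ for $i,j$ in different blocks. Put $v_i^S=h^\alpha g_i$.

For such $i,j$, the set $A_{ij}\cap\{v_i^S\ge v_j^S\}$ has no limit point $z\in Z^\circ$. Indeed, if points of $A_{ij}$ with $h^\alpha>0$ tend to $z$, then $z\in A_{ij}^{Z,\alpha}$ and $g_i(z)<g_j(z)$. If points with $h^\alpha<0$ do so, then $z\in A_{ji}^{Z,\alpha}$ and $g_j(z)<g_i(z)$. In both cases $v_i^S<v_j^S$ at those points, eventually. Let $O_Z$ be the complement of the closures of these sets, over all $S$ and all such pairs.

Given $F\subseteq O_Z$, we handle the labels in each $S$ by induction on $|S|$. If $f$ works on $F$ within each block of $S$, then by (6), $v^S+\tau^Nf$ works for all of $S$ when $N$ is large.

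*Step 3: weights.* For each stratum $Z$, choose a polynomial $\delta_Z\ge0$ with zero set $Z$. By Łojasiewicz's inequality, after replacing these by small multiples of high powers, we may assume that for every nonempty $W_I$,
$$\min_{Z\text{ a component of }W_I}\delta_Z\ \le\ \max_{w\in I}\tau_w\quad\text{on }X. \tag{7}$$
For a component $Z$ of $W_I$, let $\tau_Z=\frac12\prod_{w\notin I}\tau_w$. On the compact set $X\setminus O_Z$, every zero of $\delta_Z$ is a zero of $\tau_Z$. So there is an $N\geq1$, common to all strata, with $\tau_Z^N\le\delta_Z/2$ on that set. Put
$$\varphi_Z=\tau_Z^N/\delta_Z,\qquad F_Z=\{x\in X\setminus E:\varphi_Z(x)\ge1\}.$$
Then $F_Z\subseteq O_Z$, so $F_Z$ is good.

We claim that there are $c,\theta>0$ such that, whenever $0<\tau(x)\le\theta$, some stratum has $\varphi_Z(x)\ge\tau(x)^{-c}$. If there are no walls, any $\theta<\frac12$ will do. Otherwise put $\lambda_w=-\log_2\tau_w(x)$, and order the walls so that $\lambda_1\ge\dots\ge\lambda_e\ge\lambda_{e+1}:=1$. Note that $-\log_2\tau(x)\le(e+1)\lambda_1$.

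Let $\Lambda=2N(e+1)$. For small $\theta$ we have $\lambda_1>\Lambda^e$. So there is a first $l\le e$ with $\lambda_l>\Lambda\lambda_{l+1}$, and it satisfies $\lambda_l\ge\lambda_1/\Lambda^e$. Let $I=\{1,\dots,l\}$. The value $\max_{w\in I}\tau_w(x)=2^{-\lambda_l}$ tends to zero uniformly with $\theta$. By compactness of $X$, it follows that $W_I\ne\emptyset$ when $\theta$ is small. By (7), some component $Z$ of $W_I$ then has
$$\log_2\varphi_Z(x)\ \ge\ \lambda_l-N(e+1)\lambda_{l+1}\ \ge\ \frac{\lambda_l}2\ \ge\ \frac{-\log_2\tau(x)}{2(e+1)\Lambda^e}.$$
This proves the claim.

Add one further index $0$, with $\varphi_0=\theta^{-1-c}\tau$ and $F_0=\{\varphi_0\ge1\}$. The set $F_0$ is good by Step 1, and $\varphi_0\ge\tau^{-c}$ wherever $\tau\ge\theta$. So at every point of $X\setminus E$, some weight is at least $\tau^{-c}$.

*Step 4: summing.* Let $Z$ now range over the strata and the index $0$, and let $f^Z$ witness that $F_Z$ is good. By (6), there is an $N'$ with $f_j^Z-f_i^Z\ge\tau^{N'}$ on $A_{ij}\cap F_Z$, for all $Z,i,j$. Let $C$ bound $\sum_Z|f_j^Z-f_i^Z|$ on $X$, for all $i,j$. For an integer $M>N'/c$, set
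$$f=\sum_Z\varphi_Z^Mf^Z .$$
Consider $f_j-f_i$ at a point $x\in A_{ij}$. The terms with $\varphi_Z(x)\ge1$ are positive, and one of them is at least $\tau(x)^{N'-cM}\ge2^{cM-N'}$. The remaining terms have weights below 1, so their sum is at least $-C$. For large $M$, therefore, $f_i<f_j$ throughout $A_{ij}$, for all $i\ne j$. The $f_i$ are rational functions, so the problem is solvable. ∎
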